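# How Much Dissent Can a Generalized Do-Calculus Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal structure is known only up to a partial ancestral graph (PAG), the generalized do-calculus of Zhang (2007) permits an inference only if every compatible structure agrees to it. Complete calculi of this kind are now known, so further applications of the rules can be gained only by tolerating dissent. We determine how much can be tolerated, in the absence of selection bias. Give arbitrary probability weights to the maximal ancestral graphs in an equivalence class on $n$ variables, and license every instance of a rule whose dissenters weigh less than $\delta$. We prove that all licensed instances hold simultaneously with probability at least $1-2n^2\delta$. The order $n^{-2}$ is optimal: for a suitable PAG, suitable weights and $\delta$ about $121/n^2$, no compatible causal structure sanctions all licensed instances. Even with equal weights, the probability can tend to zero whenever $n^2\delta\to\infty$. If the voters are directed acyclic graphs, the worst-case tolerance is exactly $1/n$ without latent variables and $2^{-\Theta(n)}$ with them.

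## 1 INTRODUCTION

Observational data seldom single out one causal structure, and the structures they leave open may disagree about the effect of an action. Pearl's (1995) do-calculus assumes a known directed acyclic graph (DAG). Zhang (2007) weakened this assumption in two steps. He first passed to a maximal ancestral graph (MAG), which represents many DAGs with latent variables, and then to a PAG, which represents a Markov equivalence class of MAGs. At each step he settled disagreements by unanimity, explicitly setting aside other ways of resolving conflict.

Under unanimity the subject is well understood. Jaber et al. (2022) strengthened Zhang's PAG calculus to a complete one, and Chen and Mooij (2026) extended completeness to selection bias. These results tell us when a rule has no dissenters. Yet a veto may come from a tiny minority, or from structures of negligible posterior probability. It is tempting to overrule such minorities. The difficulty is that there are exponentially many instances of the rules, and different minorities may object to different instances. The enlarged calculus might then be *incoherent*, that is, unsound whichever structure is the true one.

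In this paper we find the tolerance $\delta$ at which this begins to happen. For $n$ observed variables, in the worst case over equivalence classes and weights, the bounds are as follows.

| Voters | Always coherent if | Can be incoherent if |
|---|---|---|
| DAGs without latent variables | $\delta\le 1/n$ | $\delta>1/n$ |
| MAGs | $\delta\le 1/(2n^2)$ | $\delta>\lfloor (n-1)/11\rfloor^{-2}$ |
| DAGs with latent variables | $\delta\le 5^{-n}/3$ | $\delta>2^{-\lfloor (n-1)/3\rfloor}$ |

The middle row is the main result. Its positive half follows from a description of the dissenting MAGs: they always form a union of events that each concern a single edge. Its negative half is a PAG with quadratically many claims of no effect, each of which is needed for a contradiction.

The connection between quotas and minimal inconsistent sets is classical (Nakamura 1979, Dietrich and List 2007). Bradley et al. (2014) applied judgment aggregation to causal claims. The closest graphical work is that of Wang and Zhou (2026), who show that deciding whether prescribed marks can occur together in an equivalence class is NP-hard. Like them, we propagate constraints through unshielded triples and verify equivalence by mark changes. Our question concerns how large an inconsistency must be, and ranges over all instances of the do-calculus.

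Section 2 supplies the background. Section 3 treats votes among DAGs and Section 4 votes among MAGs. Section 5 illustrates the results with equal weights, and Section 6 lists some open questions.

## 2 PRELIMINARIES

### 2.1 MAGs AND PAGs

Let $O$ be a set of $n\ge2$ observed variables. Our mixed graphs have arrows ($\to$) and bi-directed edges ($\leftrightarrow$); the endpoints of the latter are *spouses*. An edge is *into* a vertex if it has an arrowhead there. We write $\mathrm{An}(S)$ for the ancestors of $S$, including $S$, and $M[S]$ for an induced subgraph.

A *walk* may repeat vertices. An interior occurrence of a vertex is a *collider* if both its edges are into it. A *collider walk* has only colliders in its interior. A walk is *$S$-active* if its colliders are in $S$ and its non-colliders are outside $S$. Every vertex on such a walk is an ancestor, along the walk, of $S$ or of an endpoint.

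A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of its spouse. It is a *MAG* if, in addition, no two non-adjacent vertices are joined by an inducing path, that is, a collider path whose interior vertices are ancestors of its endpoints. In an ancestral graph:

> (A) If an edge from $a$ is into $b$, and $b\to c$, then any edge between $a$ and $c$ is into $c$.

Each DAG with latent variables is represented by a MAG with the same separations and ancestral relations on $O$. A PAG stands for a Markov equivalence class of MAGs. A DAG is *compatible* with the PAG if its MAG belongs to that class.

A path $\langle e,\dots,q,a,b\rangle$ with at least three edges is *discriminating* for $a$ if $e,b$ are non-adjacent and every vertex between $e$ and $a$ is a collider and a parent of $b$. We use four known facts.

**(F1)** Distinct $a,b\notin S$ are m-connected given $S$ if and only if an $S$-active walk joins them. It suffices to have a walk whose non-colliders are outside $S$ and whose colliders are in $\mathrm{An}(S\cup\{a,b\})$. This is the standard walk formulation of m-separation; see Richardson and Spirtes (2002).

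**(F2)** Non-adjacent vertices $a,b$ of a MAG are m-separated by $\mathrm{An}(\{a,b\})\setminus\{a,b\}$ (Richardson and Spirtes 2002).

**(F3)** Two MAGs are equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on the collider status of the discriminated vertex on every path that is discriminating in both (Spirtes and Richardson 1996). Consequently, equivalent MAGs induce equivalent MAGs on every vertex set.

**(F4)** Changing $a\to b$ to $a\leftrightarrow b$ in a MAG yields an equivalent MAG under the following conditions (Zhang and Spirtes 2005, Lemma 1). There is no other directed path from $a$ to $b$. Every parent of $a$ is a parent of $b$, and every spouse of $a$ is a parent or spouse of $b$. No discriminating path for $a$ ends in $a,b$.

An arrow $a\to b$ is *visible* if there is a collider walk $c_0,\dots,c_r=a$, into $a$, such that $c_0\ne b$ is not adjacent to $b$ and $c_1,\dots,c_r$ are parents of $b$. We call the walk a *witness*. Erasing loops shows that this is Zhang's definition. An ordered pair $(a,b)$ of adjacent vertices is *open* unless $a\to b$ is a visible arrow. A walk is *open* if its first step is open.

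### 2.2 RULES AND QUOTAS

Overlining a set deletes the edges into it. Underlining a set in a DAG deletes the arrows out of it. Underlining a set in a MAG deletes the visible arrows out of it and makes the invisible ones bi-directed. Underlining is performed first.

An *instance* consists of disjoint sets $X,Y,Z,W\subseteq O$ and one of the following rules. A DAG or MAG $H$ *sanctions* the instance if $X\cup W$ separates $Y$ from $Z$ in the indicated graph. Otherwise $H$ *rejects* it.

1. $P(Y\mid do(X),Z,W)=P(Y\mid do(X),W)$, in $H_{\overline X}$.
2. $P(Y\mid do(X),do(Z),W)=P(Y\mid do(X),Z,W)$, in $H_{\underline Z\,\overline X}$.
3. $P(Y\mid do(X),do(Z),W)=P(Y\mid do(X),W)$, in $H_{\overline X\,\overline{Z'}}$, where $Z'=Z\setminus\mathrm{An}_{H_{\overline X}}(W)$.

If a MAG sanctions an instance, so does every DAG it represents (Zhang 2007, Theorem 1). We write $\nu(a,b)$ for the instance $P(b\mid do(a))=P(b)$ of rule 3. A DAG or MAG sanctions it exactly when $a$ is not an ancestor of $b$.

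**Definition 1 (quota calculus).** Let $\mu$ be a probability distribution on a countable set of graphs, the *voters*, and let $0<\delta\le1$. The *$\delta$-calculus* licenses an instance if the voters that reject it have total weight less than $\delta$. It is *sound for* a graph if that graph sanctions every licensed instance.

Soundness here is a graphical notion. When it holds for the true graph, every derivation in the calculus is valid, whatever its length. The examples below can be extended to larger $n$ by adding isolated variables.

## 3 QUOTAS AMONG DAGs

Zhang's first use of unanimity, among the DAGs represented by one MAG, leaves very little room for relaxation.

**Theorem 1.** *Let the voters be DAGs with latent variables.*

*(i) For any weights, if $\delta\le5^{-n}/3$, the $\delta$-calculus is sound for some voter.*

*(ii) For $m\ge1$ and $n=3m+1$, there are $2^m$ equally weighted voters with a common MAG such that, for $\delta>2^{-m}$, the $\delta$-calculus is sound for no DAG compatible with their PAG.*

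*Proof.* There are at most $3\cdot5^n$ instances, so (i) is a union bound.

For (ii), take variables $j_0,\dots,j_m$ and $a_i,b_i$ for $1\le i\le m$. Order them with $j_0,j_m$ last. Draw every forward arrow except the one between $j_0$ and $j_m$. For each choice $\sigma=(c_1,\dots,c_m)$ with $c_i\in\{a_i,b_i\}$, form $G_\sigma$ by adding a latent common parent for each consecutive pair in
$$j_0,\ c_1,\ j_1,\ \dots,\ c_m,\ j_m .$$
Call this sequence the *route* of $\sigma$. It gives an inducing path between $j_0$ and $j_m$. All the $G_\sigma$ therefore have the same complete MAG, in which $j_0\leftrightarrow j_m$.

Every voter sanctions the following instances:

- (a) $\nu(j_0,v)$ and $\nu(j_m,v)$, for every other observed $v$.
- (b) Rule 2 with $Z=\{p\}$, $Y=\{q\}$, $W=\emptyset$ and $X=O\setminus\{p,q\}$, whenever $p$ precedes $q$ and they are consecutive on no route.

For each $\sigma$, consider also:

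- (c) Rule 2 with $Z=\{j_0\}$ and $Y=\{j_m\}$, where $W$ is the interior of the route of $\sigma$ and $X$ is the rest of $O$.

In a voter, $j_0$ and $j_m$ are childless, so a connecting path for (c) must be a chain of latent common parents through $W$. Only $G_\sigma$ has one. Thus all these instances are licensed.

Suppose a compatible DAG $G$ sanctions (a) and (b). Since $j_0,j_m$ are adjacent in its MAG, an $(O\setminus\{j_0,j_m\})$-active walk joins them. We may assume it visits them only at its ends. Between consecutive observed vertices, the walk has no collider and has a latent interior. Each such segment is into both its ends, because interior observed vertices are colliders and (a) excludes a directed segment out of $j_0$ or $j_m$.

By (b), the ends of each segment are equal or consecutive on some route. Every path from $j_0$ to $j_m$ in the union of the routes is itself a route. Concatenating the segments along such a route shows that $G$ rejects the corresponding instance (c). ∎

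Without latent variables the situation is quite different. We state the required lemma for MAGs, since we shall use it again. For an equivalence class and adjacent vertices $z,v$, define the *edge events*
$$\mathrm{Arr}(z,v)=\{M: z\to v\text{ in }M\},\qquad \mathrm{Open}(z,v)=\{M:(z,v)\text{ is open in }M\}.$$
We also need a familiar observation, used for non-ancestral knowledge about DAGs by Fang and He (2020).

> (P) A shortest directed path from a vertex to a set, in an induced subgraph of a MAG, is directed in every equivalent MAG that contains its first arrow.

Indeed, a chord would have to point forward, so all consecutive triples are unshielded non-colliders.

**Lemma 1.** *Within an equivalence class of MAGs, an instance of rule 1 is rejected by all members or by none. The members that reject an instance of rule 3 form a union of events $\mathrm{Arr}(z,v)$.*

*Proof.* Deleting the edges into $X$ and conditioning on $X$ amounts to deleting $X$. The first assertion follows from (F3).

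Put $H=M[O\setminus X]$. We claim that $M$ rejects the instance of rule 3 exactly when, for some $z\in Z$ and $y\in Y$,
$$z,y\text{ are m-connected given }W\text{ in }H,\qquad\text{and}\qquad z\in\mathrm{An}_H(W\cup\{y\}).\tag{1}$$
An active walk from $z$ to $y$ in $H_{\overline{Z'}}$ is active in $H$. If $z\notin\mathrm{An}_H(W)$, it starts with an arrow out of $z$ and must be directed all the way to $y$. This gives (1).

Conversely, assume (1). Take an active walk from $z$ to $y$, choosing a directed path if $z\notin\mathrm{An}_H(W)$. If it avoids $Z'$, it survives the manipulation. Otherwise consider its last visit to a vertex $z'\in Z'$. The next edge is out of $z'$. This is clear for a directed path. In the other case, an edge into $z'$ would make $z'$ an ancestor of an earlier collider or of $z$, and hence of $W$. So the final part of the walk survives.

The first condition in (1) is constant on the class by (F3). By (P), the second persists throughout $\mathrm{Arr}(z,v)$, where $z\to v$ begins a shortest directed path to $W\cup\{y\}$ in $H$. ∎

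**Theorem 2.** *Let the voters be the DAGs of one Markov equivalence class over $O$, without latent variables. For any weights, if $\delta\le1/n$, the $\delta$-calculus is sound for some DAG in the class. For every $\delta>1/n$ this fails for some class and weights.*

*Proof.* A DAG rejects an instance of rule 2 exactly when some $z\in Z$ has a parent outside $X\cup Z\cup W$ that belongs to $Y$, or is connected to $Y$ given $W$ once $X\cup Z$ is deleted. Together with (F3) and Lemma 1, this shows that the dissenters to any licensed instance form a union of arrow events. It suffices to find a member of the class each of whose arrows has weight at least $1/n$.

We remove sinks, as in Dor and Tarsi (1992). On any remaining vertex set, every voter has a sink. Some vertex is therefore a sink for voters of total weight at least $1/n$. Orient its remaining edges into it, remove it, and repeat.

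The result is acyclic, and all its arrows have the required weight. In an unshielded triple, the first vertex removed determines whether the triple is a collider, and does so in agreement with some voter. Hence the result belongs to the class.

For sharpness, use Condorcet's example: give equal weights to the complete DAGs ordered by the cyclic shifts of $v_1,\dots,v_n$. Each $\nu(v_{i+1},v_i)$, with indices modulo $n$, has dissent $1/n$. A complete DAG sanctioning all of them would contain a directed cycle. ∎

## 4 QUOTAS AMONG MAGs

### 4.1 DISSENT IS CARRIED BY SINGLE EDGES

Rule 2 is harder for MAGs, because visibility varies within an equivalence class and active walks need not remain active. We begin with a rerouting argument of the kind used by Zhang and Spirtes (2005).

**Lemma 2.** *In a MAG, let $c_0,\dots,c_r$ be a collider walk into $c_r$, with $r\ge1$. Let $c_r\to d$ be invisible, with $d\ne c_0$. Then for some $i<r$, the sequence $c_0,\dots,c_i,d$ is a collider walk into $d$. It can be chosen open if the given walk is open.*

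*Proof.* If $d$ is on the walk, truncate the walk there. Otherwise let $i$ be the largest positive index for which $c_i$ is not a parent of $d$, or $0$ if there is none. Invisibility forces $c_i$ to be adjacent to $d$. By (A) their edge is into $d$, and if $i>0$ it is bi-directed. This proves the first assertion, and also the second when $i>0$.

Suppose that $i=0$, the given walk is open, and $c_0\to d$ is visible, with a witness starting at $e$. If $c_0\leftrightarrow c_1$, append $c_1$ to the witness. Otherwise $c_0\to c_1$ is invisible, and we apply the first assertion to the witness. Either way we obtain a collider walk from $e$ into $c_1$ whose later vertices are parents of $d$. Continuing through $c_2,\dots,c_r$ gives a witness for $c_r\to d$, a contradiction. ∎

**Definition 2 (protection).** A collider $\langle p,b,q\rangle$ on three distinct vertices is *protected* if $p,q$ are non-adjacent, or if one of them, say $p$, has a visible arrow to the other and $(p,b)$ is open.

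**Lemma 3.** *The following hold in any MAG.*

*(i) Let $c_0,\dots,c_r,b$ be a collider walk into $b$, with $r\ge0$. Suppose that $\langle c_r,b,d\rangle$ is an unprotected collider, $d\neq c_0$, and $d$ is not a parent of $c_r$. Then some $c_0,\dots,c_i,d$ with $i\le r$ is a collider walk into $d$. It can be chosen open if the given walk is open.*

*(ii) Let $z,u\notin S$ be distinct. A shortest open collider walk from $z$ to $u$ with interior in $S$ is a path, and all its colliders are protected.*

*Proof.* (i) The vertices $c_r,d$ are adjacent. If $c_r\leftrightarrow d$, take $i=r$. Otherwise $c_r\to d$, and this arrow is invisible whenever $(c_r,b)$ is open. For $r=0$, take the arrow itself. For $r\ge1$ we have $c_r\leftrightarrow b$, so Lemma 2 applies.

(ii) Loops can be erased. Suppose $\langle p,b,q\rangle$ is unprotected, with $p$ nearer to $z$. If $q$ is not a parent of $p$, apply (i) to the initial part of the path with $d=q$. Otherwise apply (i) to the reversed final part with $d=p$. Splicing gives a shorter collider walk. It is open: in the second case its first edge is either unchanged or into $z$. ∎

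The next lemma uses the principle that a vertex which destroys a separation is not an ancestor of the variables involved (see Claassen and Heskes 2011).

**Lemma 4.** *Let $M,N$ be equivalent MAGs, and let $\langle p,b,q\rangle$ be a protected collider in $N$. Then it is a collider in $M$. Moreover, if $b\to d$ in $M$, then $d\notin\mathrm{An}_N(\{p,q\})$.*

*Proof.* If $p,q$ are non-adjacent, put $c=p$ and consider the walk $p,b,q$. Otherwise say $p\to q$ is visible in $N$, with a witness starting at $c$. Append $b$ to the witness if $p\leftrightarrow b$, and use Lemma 2 to reach $b$ if $p\to b$. Then append $q$.

In both cases $c,q$ are non-adjacent. Put $A=\mathrm{An}_N(\{c,q\})$ and $S=A\setminus\{c,q\}$, so that $p,q\in A$. We have found a collider walk from $c$ to $q$ with interior in $S\cup\{b\}$. Thus $S$ separates $c,q$ by (F2), while $S\cup\{b\}$ does not.

By (F1), a vertex whose addition to $S$ destroys this separation is not an ancestor of $A$ in any member of the class. Applied to $b$ in $M$, this proves the first assertion.

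If $b\to d$ in $M$, it follows that $d\notin\mathrm{An}_M(A\cup\{b\})$. So $d$ lies on no $(S\cup\{b\})$-active walk between $c,q$ in $M$. In such a walk, replace every occurrence of $b$ by $b\to d\leftarrow b$. The result is $(S\cup\{d\})$-active. Hence $d$ also destroys the separation, and $d\notin A$. ∎

**Theorem 3 (structure of dissent).** *Within an equivalence class of MAGs, the members that reject an instance of rule 2 form a union of events $\mathrm{Open}(z,v)$.*

*Proof.* Put $U=O\setminus(X\cup Z)$. An active walk in the manipulated graph avoids $X$ and may be started at its last visit to $Z$. So a MAG rejects the instance exactly when it has an open $W$-active walk from some $z\in Z$ to some $y\in Y$, with all later vertices in $U$.

Fix a rejecting MAG $M$ and such a walk. Put $T=W\cup\{y,z\}$. Discard from $U$ every vertex that is not an ancestor of $T$ in $M[U\cup\{z\}]$; the chosen walk survives. All walks below lie in $U\cup\{z\}$ and meet $z$ only as an endpoint. Openness and protection still refer to the whole MAG.

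Say that a MAG *fails* if it has an open $W$-active walk from $z$ to $y$. A *link* to $b\in U\setminus W$ is an open collider walk from $z$ to $b$ with interior in $W$. Let $K$ consist of $y$ and the vertices of $U\setminus W$ that are m-connected to $y$ given $W$ in $M[U]$. By (F3), every member of the class gives the same $K$.

*Step 1: choosing the edge.* On the chosen walk, the first vertex after $z$ outside $W$ belongs to $K$ and has a link in $M$. Take a shortest link to it, with second vertex $v$. Then $M\in\mathrm{Open}(z,v)$. By Lemmas 3(ii) and 4, this path is a link in every $N\in\mathrm{Open}(z,v)$.

It remains to show that every such $N$ fails. Suppose that $N$ does not. From now on, links are taken in $N$.

*Step 2: no vertex $b\in K$ with a link has a directed path to $T$ in $N$.* Stop such a path at its first vertex in $T$.

- If it ends at $y$, append it to the link.
- If it ends at $z$, reverse it and append an active walk from $b$ to $y$.
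- If it ends in $W$, follow the link, go down the path and back, and append an active walk from $b$ to $y$.

Each case makes $N$ fail. In particular, $y$ has no link.

*Step 3: a vertex without a link.* By Step 1, some vertex of $K$ has a link. Among all active walks in $N[U]$ from such vertices to $y$, take a shortest one, starting at $b_0$. Its junction with the link to $b_0$ must be a collider, since $N$ does not fail. Let $u$ be its next vertex outside $W$. By minimality, $u$ has no link.

Let $B$ be the set of $b\in K\setminus\{u\}$ for which $N$ has an open collider walk from $z$ to $u$ with interior in $W\cup\{b\}$. Then $b_0\in B$. Every such walk contains $b$, so every member of $B$ has a link.

*Step 4: descent.* Choose $b\in B$ with a directed path to $T$ in $M$ that is as short as possible. Since $b\notin T$, the path starts with an arrow $b\to d$. By (P) and Step 2, this edge is into $b$ in $N$.

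Take a shortest walk $z,\dots,p,b,q,\dots,u$ witnessing $b\in B$, where possibly $p=z$ or $q=u$. By Lemma 3(ii), it is a path and its collider at $b$ is protected. By Lemma 4, $d$ is neither equal to $p$ or $q$ nor a parent of either in $N$. The triples $\langle p,b,d\rangle$ and $\langle q,b,d\rangle$ are colliders in $N$ but not in $M$. By Lemma 4 again, both are unprotected in $N$.

Lemma 3(i) now gives two collider walks in $N$ with interiors in $W$:

- an open one from $z$ into $d$, provided $d\ne z$;
- one from $u$ into $d$, provided $d\ne u$.

If $d=u$, the first is a link to $u$. If $d=z$, the reverse of the second is a link to $u$. If $d\in W$, their concatenation is a link to $u$. All three cases are impossible.

Thus $d\in U\setminus(W\cup\{u\})$. Since $b\in K$ and $b\to d$ in $M$, we have $d\in K$. The concatenation shows that $d\in B$, contrary to the choice of $b$. ∎

Lemma 1 and Theorem 3 also apply under arbitrary background knowledge about the MAG. The instances unanimously sanctioned by a subclass depend only on which edge events it meets. For quotas we obtain the following guarantee.

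**Theorem 4 (simultaneous soundness).** *Let $\mu$ be any distribution on the MAGs of a PAG with $e$ edges. The $\delta$-calculus is sound for a set of MAGs of weight at least*
$$1-4e\delta\ \ge\ 1-2n(n-1)\delta,$$
*and for every DAG they represent. In particular, it is sound for some MAG in the class if $\delta\le1/(2n^2)$.*

*Proof.* By Lemma 1 and Theorem 3, a MAG that rejects a licensed instance belongs to an edge event all of whose members reject that instance. This event has weight less than $\delta$. There are at most $4e$ edge events. ∎

### 4.2 A QUADRATIC OBSTRUCTION

To show that the order in Theorem 4 is optimal, we need to construct many equivalent MAGs. To *cut* an arrow is to make it bi-directed.

**Lemma 5.** *Let $N$ be an ancestral graph obtained by cutting arrows of a MAG $M$. Suppose that each head $v$ of a cut arrow has a set $S(v)$ of parents in $M$, containing the tails of all cut arrows into $v$, such that:*

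*(i) every parent or spouse in $N$ of a member of $S(v)$ equals $v$ or is adjacent to $v$;*

*(ii) every spouse in $N$ of a member of $S(v)$ that is a parent of $v$ in $M$ belongs to $S(v)$.*

*Then $N$ is a MAG equivalent to $M$.*

*Proof.* Number the vertices in a topological order of $M$. Cut the arrows one at a time, in increasing order of the difference between their endpoints' numbers.

When $a\to v$ is about to be cut, any other directed path from $a$ to $v$ consists of shorter arrows that will never be cut. No such path exists, because $N$ is ancestral.

The arrow is also invisible at that stage. Following a witness backward from $a$, condition (ii) would put all its vertices except the first in $S(v)$. Condition (i) would then make the first adjacent to $v$.

Invisibility and the ancestral property give the conditions on parents and spouses in (F4). On a discriminating path $\langle\dots,q,a,v\rangle$, either $a\to q\to v$ is a second directed path, or $q\leftrightarrow a$ and we have a witness. So no such path exists, and (F4) applies. ∎

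**Theorem 5 (limit of the quota).** *For $k\ge2$ there is a PAG on $11k+1$ variables, with a distribution on its MAGs, such that for $\delta>1/k^2$ the $\delta$-calculus is sound for no compatible DAG. This remains true if only instances of the form $\nu(a,b)$ are admitted.*

The idea is to build two selectors around a hub $h$. The first forces some $a_i$ to be an ancestor of $h$. The second forces $h$ to be an ancestor of some $o_j$. One of the $k^2$ instances $\nu(a_i,o_j)$ must then be rejected, but any one of them can be the only one.

*Proof.* **The graph.** All indices range over $1,\dots,k$. A selector has vertices $a_j,b_j,c_j,t_j,d_j$ and the edges
$$
\begin{aligned}
&a_j\to b_j\to c_j,\qquad a_j,b_j,c_j\to t_j,\qquad d_{j-1}\to c_j,t_j\quad(j\ge2),\\
&b_j,c_j\to d_l\quad(j\le l),\qquad d_j\to d_l\ \text{ and }\ t_j\leftrightarrow d_l\quad(j<l).
\end{aligned}
$$
The graph $M$ consists of an unprimed selector, a primed selector, and vertices $h,o_1,\dots,o_k$. Its remaining edges are
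$$
\begin{aligned}
&a_i\to h,\qquad h\to a'_j,b'_j,t'_j,\qquad a_i,h,a'_j\to o_j,\\
&t_i\leftrightarrow h,\qquad b_i,t_i,t'_j\leftrightarrow o_j,\qquad o_j\leftrightarrow o_l\quad(j\ne l).
\end{aligned}
$$

Order each selector by increasing index, using the order $a_j,b_j,c_j,t_j,d_j$ within an index. Place the unprimed selector first, then $h$, then the primed selector, then the $o_j$. Every arrow points forward.

Every bi-directed edge has a childless endpoint, namely some $t_j$, $t'_j$ or $o_j$. Its other endpoint is childless, comes later in the order, or is an unprimed $b_i$ joined to some $o_j$. The descendants of $b_i$ lie in the unprimed selector. Hence $M$ is ancestral.

The interior vertices of an inducing path have children, so no two of them can be joined by a bi-directed edge in $M$. A single interior vertex would violate the ancestral property. Hence $M$ is a MAG.

**The voters.** For $p,q\in\{1,\dots,k\}$, obtain $M_{pq}$ by the following cuts. In the first three items, take $r=p$ in the unprimed selector and $r=q$ in the primed one.

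1. Cut $c_j\to d_l$ for $j\le r\le l$, and $d_j\to d_l$ for $j<r\le l$.
2. Cut $a_j,b_j,c_j\to t_j$ for $j\ne r$.
3. Cut $a_r\to b_r,t_r$.
4. Cut $a_i\to h$ for $i\ne p$; cut $a_i\to o_j$ for $(i,j)\ne(p,q)$; and cut $h,a'_j\to o_j$ for $j\ne q$.

No tail of a cut arrow remains an ancestor of its head. The reasons, item by item, are these.

1. Every remaining arrow that leaves $\{c_j:j\le r\}\cup\{d_j:j<r\}$ ends at a childless $t$-vertex.
2. The remaining parents of $t_j$ precede $a_j$.
3. The vertex $a_r$ has no remaining child in its selector, and directed paths cannot re-enter a selector.
4. For $i\ne p$, the only remaining child of the unprimed $a_i$ is $b_i$. For $j\ne q$, the vertex $o_j$ has no remaining parent.

Thus $M_{pq}$ is ancestral. The table gives sets $S(v)$ for Lemma 5. Its last two columns include all parents and spouses of members of $S(v)$ in $M_{pq}$ that lie outside $S(v)\cup\{v\}$. Entries with out-of-range indices are to be omitted.

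| $v$ | $S(v)$ | Outside parents | Outside spouses |
|---|---|---|---|
| $d_l$, $l\ge r$ (either selector) | $c_j\ (j\le r)$, $d_j\ (j<l)$ | $b_j,c_j\ (j\le l)$ | $t_j\ (j<l)$, $d_j\ (j>l)$ |
| $t_j$, $j\ne p$ | $a_j,b_j,c_j$ | $d_{j-1}$ | $d_l\ (l>j)$, $h$, all $o_l$ |
| $t'_j$, $j\ne q$ | $a'_j,b'_j,c'_j$ | $d'_{j-1},h$ | $d'_l\ (l>j)$, $o_j$ |
| $t_p$ | $a_p,b_p$ | none | all $o_l$ |
| $t'_q$ | $a'_q,b'_q$ | $h$ | none |
| $b_p$ | $a_p$ | none | $t_p$, all $o_l$ |
| $b'_q$ | $a'_q$ | $h$ | $t'_q$ |
| $h$ | $a_i\ (i\ne p)$ | none | all $t_i$, all $o_l$ |
| $o_j$, $j\ne q$ | all $a_i$, $h$, $a'_j$ | none | $b_p$, all $t_i$, $t'_j$, other $o_l$ |
| $o_q$ | all $a_i$, $h$ | none | $b_p$, all $t_i$, other $o_l$ |

In each row, every listed vertex is adjacent to $v$, and no outside spouse is a parent of $v$ in $M$. By Lemma 5, every $M_{pq}$ is a MAG equivalent to $M$. Give each weight $1/k^2$.

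**The contradiction.** In both selectors, every voter has $c_1\leftrightarrow d_k$ and $a_j\leftrightarrow t_j$. So the instances $\nu(c_1,d_k)$ and $\nu(a_j,t_j)$, and their primed versions, are licensed. The only voter that rejects $\nu(a_i,o_j)$ is $M_{ij}$, so these instances are licensed too.

Suppose a compatible DAG sanctions all of them. Its MAG $N$ then does so as well. The following triples are unshielded non-colliders in $M$, and hence in $N$. In each selector we have
$$\langle c_j,d_j,c_{j+1}\rangle,\qquad\langle d_j,c_j,t_j\rangle,\qquad\langle a_j,b_j,c_j\rangle,$$
and around the hub we have
$$\langle b_i,a_i,h\rangle,\qquad\langle a_i,h,a'_j\rangle,\qquad\langle b'_j,a'_j,o_j\rangle.$$

Consider either selector in $N$. If $c_j\to d_j$ for every $j$, then $c_1\to d_1\to c_2\to\cdots\to d_k$, contradicting $\nu(c_1,d_k)$. So for some $j$ the edge between $c_j,d_j$ is into $c_j$, which forces $c_j\to t_j$. Now $a_j\to b_j$ would force $b_j\to c_j$, contradicting $\nu(a_j,t_j)$. Hence the edge between $a_j,b_j$ is into $a_j$.

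Let $i$ be such an index in the unprimed selector and $j$ one in the primed selector. The three triples around the hub force
$$a_i\to h\to a'_j\to o_j,$$
contradicting $\nu(a_i,o_j)$. ∎

These results also have a form that does not mention weights. If no MAG in a class sanctions a set of instances, then some subset of at most $2n^2$ instances already has this property: keep one instance for each edge event needed to cover the class. In the example above, every such subset contains all $k^2$ instances $\nu(a_i,o_j)$.

## 5 ILLUSTRATION

The weights in Theorem 5 are chosen adversarially. We now give every MAG in a class the same weight, and exhibit both the benefit and the limit of a quota.

For $k\ge2$ and $m\ge1$, take vertices $s_1,\dots,s_k$, $u_1,\dots,u_k$, $v_1,\dots,v_m$ and $g_1,\dots,g_m$. Consider the MAG with edges
$$s_i\to u_j,\qquad s_i\to v_l,\qquad g_l\to v_l,\qquad v_l\leftrightarrow v_{l'}\quad(l\ne l').$$

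Every arrowhead belongs to an unshielded collider, so only the marks at the $s_i$ and $g_l$ can vary within the class. The spouses of $s_i$ must be pairwise adjacent. They therefore form a subset of the $v_l$ or a single $u_j$, which gives $2^m+k$ choices.

Every combination of these choices, with either mark at each $g_l$, gives an equivalent MAG. To see this, apply Lemma 5 with $S(v)$ the set of tails of cut arrows into $v$. Under equal weights, the spouse sets of the $s_i$ are thus independent and uniform.

Consider the instance of rule 2
$$P(u_j\mid do(s_i))=P(u_j\mid s_i).\tag{2}$$
If $s_i$ has a spouse other than $u_j$, then $s_i\to u_j$ is visible. All neighbours of $s_i$ are childless, so the MAG sanctions (2). The dissent is therefore at most $2/(2^m+k)<2^{1-m}$.

If instead $s_i\leftrightarrow u_j$, every represented DAG rejects (2). In such a DAG the two variables are d-connected given the empty set, and $s_i$ is not an ancestor of $u_j$. A connecting path must therefore be into $s_i$.

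Hence no calculus based on unanimity licenses (2). But for $k=2$ and $m=20$, so that $n=44$, the tolerance $\delta=2^{-19}$ licenses it. By Theorem 4, the entire $\delta$-calculus is sound for more than 99% of the class. Increasing $k$ shows the other side.

**Theorem 6 (equal weights).** *Give all MAGs in a class equal weight, and let $\delta=\delta_n$.*

*(i) If $n^2\delta_n\to0$, then for every sequence of PAGs on $n$ variables, the calculus is sound for a fraction $1-o(1)$ of the MAGs.*

*(ii) If $n^2\delta_n\to\infty$, then for some sequence of PAGs on $n$ variables, only a fraction $o(1)$ of the MAGs represent any DAG for which the calculus is sound.*

*Proof.* Part (i) follows from Theorem 4. For (ii), use the graph above with $m=\lceil\log_2(2/\delta_n)\rceil$ and $k=\lfloor n/2\rfloor-m$. Then $m=O(\log n)$, and $k\ge n/3$ for large $n$. All instances (2) are licensed. The fraction of MAGs with no edge $s_i\leftrightarrow u_j$ is
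$$(1+k2^{-m})^{-k}\ \le\ \frac1{1+k^22^{-m}}\ \le\ \frac1{1+n^2\delta_n/36}\ \longrightarrow\ 0.\qquad∎$$

## 6 CONCLUSION

The two appeals to unanimity in Zhang's construction behave differently. In the worst case, the DAGs represented by a MAG can tolerate only exponentially small dissent. The MAGs represented by a PAG can tolerate dissent of order $n^{-2}$, and in general no more.

Several questions remain. The constants in Theorems 4 and 5 differ, as do the exponential bases in Theorem 1. With equal weights we have shown that soundness can become improbable beyond order $n^{-2}$, but we have not determined when it can become impossible. Finally, we have not addressed the computation of the dissenting weight. Theorem 3 reduces it to the probability of a union of edge events, while the hardness result of Wang and Zhou (2026) suggests that exact computation may be difficult.
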